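# The Price of Compactness in Value-Function Representations of CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Every acyclic CP-net with finite domains has a consistent value function that is a sum of terms over its families. We determine how much numerical precision this compactness costs, and show that the guarantee fails for infinite domains. This paper makes three contributions: (1) A tradeoff between factor size and precision for complete binary nets of bounded degree, tight up to a constant factor in the number of bits. In particular, some such nets on $n$ variables have a value function with $O(\log n)$-bit values, but need $\Omega(n)$ bits when factors have logarithmic size. (2) For every fixed acyclic graph and every choice of factors covering its families, the exact exponent of the worst-case cost, over nets with arbitrary finite domains and possibly partial tables. (3) For infinite domains, a proof that decomposability is guaranteed exactly when each variable shares a factor with all of its ancestors. Necessity holds for complete nets on countable domains, and for nets with partial tables on a real interval that have a smooth value function.

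## 1 INTRODUCTION

Qualitative preference statements are easy to collect, and numerical value functions are easy to sort by. Brafman, Domshlak and Kogan [5] connected the two. They proved that every acyclic CP-net with finite domains is consistent with a generalized additive (GA) value function whose factors are the families of the net, and they extended this to acyclic TCP-nets. The theory was developed further in [4].

One would like to strengthen this theorem in two ways. First, it bounds the number of table entries, but not the precision they need. Some precision is unavoidable: if outcomes can be improved $h$ times in a row, then every consistent function takes at least $h+1$ values. An unrestricted function needs no more than that, and one may hope that a compact function does about as well, perhaps with slightly larger factors. Second, as noted in [5], the theorem concerns discrete variables, while the classical additive theory [11] covers continuous ones.

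We show that neither strengthening is possible, and we determine what can be guaranteed instead. Precision is measured by the *span* of a function, which is its range divided by the smallest gain it assigns to an improvement.

Our first contribution (Section 3.1) concerns complete binary acyclic nets with $n$ variables, at most four parents and three children per variable, and at most $h$ consecutive improvements. With factors of size $k$, the worst-case span is
$$2^{\Theta(\min\{n,\ (n/k)\log h\})}$$
for $5\le k\le n/10$ and $n^4\le h\le 2^n$. Thus, even when $h$ is polynomial, no sublinear factor size guarantees polynomial span.

Our second contribution (Section 3.2) fixes an acyclic graph and a set of factors covering its families, and allows arbitrary finite domains and partial tables. The worst-case span is then $\Theta(h^e)$, where the integer $e$ is computed from the graph and the factors by a simple peeling procedure.

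Our third contribution (Section 3.3) shows that, for infinite domains, a representation theorem holds exactly when $e=1$. This means that each variable lies in one factor with all of its ancestors. Even a chain may therefore admit no nontrivial decomposition.

Section 4 discusses the consequences for compilation and the closest earlier work. All proofs are in the appendix.

## 2 FORMAL BACKGROUND

We first recall CP-nets and GA-decompositions, and then introduce the quantities that we compare. Logarithms are to base 2.

### 2.1 CP-NETS: THE MODEL AND AN EXAMPLE

A CP-net $N$ [3] has a directed graph $G$ over variables $\mathbf X=\{X_1,\dots,X_n\}$. In this paper $G$ is always acyclic, and the variables are numbered topologically. We write $\mathbf U_X$ for the parents of $X$, and $\mathbf F_X=\{X\}\cup\mathbf U_X$ for its *family*. The *ancestry* $\mathbf A_X$ consists of $X$ and all variables with a directed path to $X$.

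For each assignment $\mathbf u$ to $\mathbf U_X$, the table of $X$ gives a strict partial order $\succ_{\mathbf u}$ on the domain of $X$. As in [5], these orders need not be total. If all of them are, the net is *complete*.

An *outcome* assigns a value to every variable. A *flip* changes one variable to a value that is preferred given its parents. An *improving sequence* is a sequence of consecutive flips. For finite domains, the *height* $h(N)$ is the largest number of flips in an improving sequence.

For example, take a binary chain $X_1\to X_2\to X_3$ in which $X_1$ prefers 1 and each other variable prefers to equal its parent. Let $g_i\in\{0,1\}$ indicate that $X_i$ has its preferred value. Every flip increases $3g_1+2g_2+g_3$ by at least 1. Starting from $g_1=g_2=g_3=0$, we can flip $X_3,X_2,X_3,X_1,X_2,X_3$ in that order. So the height is 6, and a sum over families fits into the range $\{0,\dots,6\}$. For this net, compactness costs nothing.

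### 2.2 VALUE FUNCTIONS, GA-DECOMPOSITION AND SPAN

A real function $v$ on outcomes is *consistent* with $N$ if every flip strictly increases it. Given a collection $\mathcal H$ of subsets of $\mathbf X$, called *factors*, we say that $v$ is *GA over $\mathcal H$* if $v=\sum_{\mathbf S\in\mathcal H}v_{\mathbf S}$, where $v_{\mathbf S}$ depends only on $\mathbf S$. The net is *GA-decomposable over $\mathcal H$* if some such $v$ is consistent with it. A set of variables is *covered* if it is contained in a factor. We assume throughout that all families are covered.

**Definition 1** Let $N$ have finite domains and at least one flip. The *span* of a consistent function $v$ is
$$\frac{\max v-\min v}{\min\{v(o')-v(o)\;:\;o\to o'\text{ is a flip}\}}.$$
We write $\mathrm{span}_{\mathcal H}(N)$ for the infimum of the span over consistent functions that are GA over $\mathcal H$. We write $\mathrm{span}_k(N)$ when $\mathcal H$ consists of all sets of at most $k$ variables.

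The name is borrowed from [10]. An integer-valued function of span $s$ needs at least $\log s$ bits for its values. Every consistent function has span at least $h(N)$. This is attained by the function that maps $o$ to the length of the longest improving sequence ending in $o$. Hence the gap between $\mathrm{span}_{\mathcal H}(N)$ and $h(N)$ is due entirely to the factorization.

## 3 LIMITS OF GA-DECOMPOSITION

We consider binary, finite and infinite domains in turn. One structural parameter underlies the positive results in all three cases. For $\mathbf B\subseteq\mathbf X$, let $\mathrm{cl}(\mathbf B)=\bigcup_{Y\in\mathbf B}\mathbf F_Y$.

**Definition 2** Let $\mathbf V_1=\mathbf X$ and
$$\mathbf V_{i+1}=\{X\in\mathbf V_i\;:\;\mathrm{cl}(\mathbf A_X\cap\mathbf V_i)\text{ is not covered}\}.$$
The *depth* $e(G,\mathcal H)$ is the number of nonempty sets $\mathbf V_i$.

By induction, each $\mathbf V_i$ is closed under taking descendants. Since families are covered, the first variable of a nonempty $\mathbf V_i$ is not in $\mathbf V_{i+1}$. So the depth lies between 1 and $n$, and it equals 1 exactly when every ancestry is covered.

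**Lemma 1** *If $N$ has graph $G$, finite domains and height at most $h$, then $\mathrm{span}_{\mathcal H}(N)\le (nh+1)^{e(G,\mathcal H)}$.*

The proof gives earlier groups of variables dominating weights, as is done for single variables in [6]. This looks wasteful, because it multiplies bounds for groups that jointly allow only $h$ flips. The next two subsections show that the multiplication cannot be avoided.

### 3.1 COMPLETE BINARY NETS

A complete binary net is described by giving each variable a *target*, namely its preferred value as a function of its parents. We write $X\leftarrow f$ to say that $X$ has target $f$. A *pair* $P=(P^0,P^1)$ consists of two variables, called its *rails*. It *shows* $b$ if $P^b=1$ and $P^{1-b}=0$. This is the dual-rail encoding familiar from asynchronous circuits.

**Definition 3** Let $m,L,T\ge1$. A *stage* with input variable $I$ has three parts.

1. A *router* has root variables $M_1,\dots,M_m$, called *masks*, and pairs $Z_1,\dots,Z_m$, with
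$$Z_i^b\leftarrow Z_{i-1}^{\,b\oplus M_i}.$$
Here $Z_0^0$ stands for $I$, and $Z_0^1$ for the constant 0.

2. Next come $L$ *doublers* in series, the first with input $Z_m$. A doubler with input pair $P$ has a pair $C$ with $C^b\leftarrow P^b$, and an output pair $Q$. The target of $Q^b$ is 1 exactly when $P$ shows some $x$, $C$ shows some $y$, and $x\oplus y=b$.

3. The *output* of the stage is $O\leftarrow Q^0\vee Q^1$, where $Q$ is the output of the last doubler.

The net $B_n(m,L,T)$ consists of a root called the *source*, followed by $T$ stages in series. It is padded with isolated roots to $n\ge1+T(3m+4L+1)$ variables. All roots have target 0.

This net is complete and acyclic. Each variable has at most four parents and three children.

The router sends each pulse of its input to the rail given by the parity of the masks. A doubler can double the number of pulses when they alternate between its input rails, but not when they stay on one rail. Masks flip at most once, so alternation is rare and the height stays small.

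**Lemma 2** *The height of $B_n(m,L,T)$ is at most $2n^3 6^L$.*

On the other hand, when all router pairs are zero, a factor that misses one mask carries no information about the parity. On average, a function with small factors behaves as though the parity could change for free after every pulse.

**Lemma 3** *If $k<m$, then $\mathrm{span}_k(B_n(m,L,T))\ge 2^{LT}$.*

Together with Lemma 1, these bounds determine the tradeoff.

**Theorem 4** *Let $n$ be sufficiently large, $5\le k\le n/10$, and $n^4\le h\le2^n$. Consider the complete binary acyclic CP-nets with $n$ variables, at most four parents and three children per variable, and height at most $h$. The maximum of $\log\mathrm{span}_k(N)$ over these nets is*
$$\Theta\Big(\min\Big\{n,\ \frac nk\log h\Big\}\Big),$$
*with absolute implied constants.*

A table with polynomially many entries involves $O(\log n)$ binary variables. For such $k$ and $h=n^4$, Theorem 4 gives nets that need $\Omega(n)$ bits, although $4\log n+O(1)$ bits suffice without factorization.

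### 3.2 NETS WITH ARBITRARY FINITE DOMAINS

We now fix the graph and the factors, and let the domains grow. One construction turns out to be extremal for all choices of factors at once.

Fix a prime $q>2^n$. For $\sigma\in\mathbb Z_q$, let $\varepsilon(\sigma)=1$ if $\sigma=0$, and $\varepsilon(\sigma)=-1$ otherwise.

**Definition 4** Let $K$ be $\{0,\dots,d\}$ or $[0,1]$. In the net $N(G,K)$, each variable takes values $(b,a,t)\in\{0,1\}\times\mathbb Z_q\times K$. Such a value has *label* $a$ and *clock* $t$. It is *loud* if $b=1$ and *silent* if $b=0$.

If some parent of $X$ is silent, no preference over $X$ is stated. Otherwise, let $\sigma$ be the sum of the parents' labels, with $\sigma=0$ for a root. The *track* of $(1,a,t)$ is $a$, and the track of $(0,a,t)$ is $a+\sigma$. A value with clock $t$ is preferred to a value with clock $t'$ exactly when both have the same track and $\varepsilon(\sigma)(t-t')>0$.

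**Lemma 5** *The net $N(G,K)$ has a consistent value function. If $K=\{0,\dots,d\}$, its height is at most $nd$.*

Loud and silent values are interleaved along each track. A consistent function must therefore give them nearly equal values, unless it varies greatly along the track. If the values are nearly equal, a silent variable passes the influence of its parents on to its children. Several silent variables in succession then create an interaction that is too large for any factor. Each round of Definition 2 forces one more factor of order $d$ in this way.

**Lemma 6** *For $d\ge2$ and $e=e(G,\mathcal H)$,*
$$\mathrm{span}_{\mathcal H}\big(N(G,\{0,\dots,d\})\big)\ \ge\ d\left(\frac{d-1}{4nq^{\,n+1}}\right)^{e-1}.$$

Taking $d=\lfloor h/n\rfloor$ in Lemmas 5 and 6, and comparing with Lemma 1, gives the exact exponent.

**Theorem 7** *Fix an acyclic graph $G$ on $n$ variables and factors $\mathcal H$ covering its families. For $h\ge2n$, consider all CP-nets on $G$ with finite domains, possibly partial tables, and height at most $h$. The supremum of $\mathrm{span}_{\mathcal H}(N)$ over these nets is*
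$$\Theta\big(h^{\,e(G,\mathcal H)}\big),$$
*where the implied constants depend only on $n$.*

On a chain with factors of size $k$, the first round of Definition 2 removes $k$ variables, and each later round removes $k-1$, until none remain.

**Corollary 8** *In the setting of Theorem 7, for a chain of $n$ variables and factors of size $k$, where $2\le k\le n$, the worst-case span is $\Theta\big(h^{\lceil (n-1)/(k-1)\rceil}\big)$.*

For the family factors of [5], this is $\Theta(h^{n-1})$. Even allowing every proper subset of the variables as a factor leaves $\Theta(h^2)$ when $n\ge3$.

### 3.3 NETS WITH INFINITE DOMAINS

With infinite domains, depth greater than 1 rules out a representation theorem altogether. An infinite order need not have any real-valued representation, so we consider only nets that have one.

**Theorem 9** *Let $G$ be an acyclic graph and let $\mathcal H$ cover its families.*

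*(a) If every ancestry is covered, then every CP-net on $G$ that has a consistent value function is GA-decomposable over $\mathcal H$. If the given function is continuous or smooth, the terms can be chosen to be so as well.*

*(b) If some ancestry is not covered, there is a complete CP-net on $G$ with countable domains that has a consistent value function but is not GA-decomposable over $\mathcal H$.*

*(c) If some ancestry is not covered, there is a CP-net on $G$ with partial tables, whose domains are a compact real interval, that has a $C^\infty$ consistent value function but is not GA-decomposable over $\mathcal H$.*

Parts (b) and (c) exclude arbitrary real-valued terms, including unbounded and non-measurable ones. On a chain, they force a single factor containing all the variables.

To compare with the classical theory [11], note that a graph without arcs has singleton ancestries, so part (a) gives an additive function. Thus the additive case of the theorem of [5] survives for continuous variables, while the general case does not. The authors of [5] asked which properties of the graph make a compact decomposition possible. For acyclic CP-nets with unrestricted domains, Theorem 9 answers this: the ancestries must be small.

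## 4 CONSEQUENCES FOR COMPILATION

The methodology of [5] finds the table entries by solving strict linear inequalities, one for each kind of flip. A natural implementation confines the entries to $[-1,1]$ and requires each inequality to hold with a margin $\delta$. Any solution then has span at most $2n/\delta$. On the nets of Theorem 4 with $k=5$ and $h=n^4$, the system is infeasible unless $\delta\le2^{-\Omega(n)}$. These nets are consistent, have bounded degree, and have only short improving sequences. The polynomial-time guarantee of [5] under exact arithmetic is unaffected.

The closest earlier work is that of Kaznatcheev, Cohen and Jeavons [10], who bound the length of local search by the span of an equivalent valued constraint instance. Their span adds up the ranges of integer-valued terms, so it is at least ours and our lower bounds apply to it. That line of work already separates span from height for pairwise factors: tree-structured Boolean instances can need exponential weights, although their improving sequences have quadratic length [9, 10]. Our results differ in that (1) they apply to larger factors, up to linear size in Theorem 4, (2) they come with matching upper bounds, and (3) Theorem 7 covers every acyclic graph and every choice of factors covering its families. In particular, for any $k=o(n)$, span arguments with factors of size $k$ cannot certify all polynomial bounds on local search.

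Fargier, Mengel and Mengin [7] compare conditional preference languages and GA utilities in expressiveness and succinctness, which is a different question from precision. Two ingredients of our proofs are classical. GA functions have equal expectations under distributions with equal factor marginals [1, 8], and parity is invisible to functions of low order [12]. Theorem 4 is similar in spirit to Beigel's tradeoff between the degree and the weight of threshold polynomials [2], although the construction and the proof are different.

## 5 CONCLUSION

We determined the worst-case precision cost of compiling an acyclic CP-net into a GA value function in two settings: complete binary nets of bounded degree, and fixed graphs with growing domains. For infinite domains, we showed that ancestries must replace families. Since CP-nets are TCP-nets, the lower bounds also apply to that larger class.

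Several questions remain. The nets behind Theorem 7 have partial tables. What is the exponent for complete nets on a fixed graph? Does Theorem 4 hold with two parents per variable? How should Definition 2 change in the presence of importance arcs?

## APPENDIX: PROOFS

### A.1 THE UPPER BOUND

**Proof of Lemma 1.** For $\mathbf B\subseteq\mathbf X$, let $\rho_{\mathbf B}(o)$ be the length of the longest improving sequence that ends in $o$ and flips only variables of $\mathbf B$. This is an integer in $[0,h]$ that depends only on $\mathrm{cl}(\mathbf B)$. Every flip of a variable in $\mathbf B$ increases it.

Let $e=e(G,\mathcal H)$, and put
$$u_i=\sum_{X\in\mathbf V_i-\mathbf V_{i+1}}\rho_{\mathbf A_X\cap\mathbf V_i},\qquad v=\sum_{i=1}^e(nh+1)^{e-i}u_i .$$
By Definition 2, $v$ is GA over $\mathcal H$. Since $0\le u_i\le nh$, we have $0\le v<(nh+1)^e$.

Consider a flip of $Y\in\mathbf V_i-\mathbf V_{i+1}$. The summand belonging to $X$ depends only on $\mathbf A_X$. So it can change only if $Y\in\mathbf A_X$, in which case $X\in\mathbf V_i$. Hence $u_j$ is unchanged for $j<i$. In $u_i$, each summand with $Y\in\mathbf A_X$ increases, and this includes the summand of $Y$ itself. Therefore $v$ gains at least
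$$(nh+1)^{e-i}-\sum_{j>i}nh\,(nh+1)^{e-j}=1.\qquad\square$$

### A.2 COMPLETE BINARY NETS

**Proof of Lemma 2.** We repeatedly use the following fact: in any improving sequence, the number of flips of a variable is at most one more than the number of changes of its target.

First consider an improving sequence in which no root flips. For a pair $P$, let $f(P)$ be the total number of flips of its rails. Let $r(P)\ge1$ be the least number of consecutive segments into which the sequence can be cut so that at most one rail of $P$ flips in each segment.

*Doublers.* We claim that a doubler with input $P$ and output $Q$ satisfies
$$f(Q)\le f(P)+8r(P),\qquad r(Q)\le6r(P).\tag{1}$$

Take one of the $r(P)$ segments. By symmetry, suppose that $P^1$ is constant on it. Then $C^1$ flips at most once. Removing that flip leaves at most two subsegments, on each of which both $P^1$ and $C^1$ are constant.

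On such a subsegment, $P$ and $C$ both show a value only when
$$(P^0,C^0)=(1-P^1,\,1-C^1).$$
So one rail of $Q$ has target 0 throughout, and flips at most once. The target of the other rail is the indicator of this one state of $(P^0,C^0)$.

To leave that state and return to it, $P^0$ must flip at least twice. Indeed, it flips an even number of times, and if it does not flip, then $C^0$ flips at most once and cannot return. So if $P^0$ flips $f'$ times in the subsegment, the state is visited at most $f'/2+1$ times. The indicator then changes at most $f'+2$ times, and the second rail of $Q$ flips at most $f'+3$ times.

Thus $Q$ has at most $f'+4$ flips in the subsegment. Moreover, the subsegment can be cut into at most three parts, in each of which at most one rail of $Q$ flips. There are at most $2r(P)$ subsegments, and the removed flips can be attached to neighboring parts. This proves (1).

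*Stages.* Suppose that the input of a stage flips $F$ times. With the masks fixed, the router consists of two chains of copies, one starting at the input and the other at the constant 0. Variables on the first chain flip at most $F+m$ times, and those on the second at most $m$ times. Hence $f(Z_m)\le F+2m$ and $r(Z_m)\le 2m+1\le3m$.

By (1), the output of the $\ell$-th doubler has $r\le3m6^\ell$ and
$$f\le F+2m+\tfrac{24}{5}m(6^\ell-1)\le F+5m6^\ell-1.$$
So every variable of the stage, including the copies $C^b$ and the output $O$, flips at most $F+5m6^L$ times. By induction over the stages, every variable of the net flips at most $5Tm6^L\le\frac53n6^L$ times.

*Roots.* In an arbitrary improving sequence, each of the at most $n-1$ roots flips at most once. These flips cut the sequence into at most $n$ pieces of the kind just analyzed. The total length is at most $\frac53n^36^L+n\le2n^36^L$. $\square$

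**Proof of Lemma 3.** Let $v$ be consistent and GA with factors of size less than $m$. Scale it so that its smallest gain on a flip is 1.

A *virtual state* assigns a value to each variable outside the routers. It also assigns to each router a parity $p\in\{0,1\}$ and a vector $w\in\{0,1\}^m$. It defines a random outcome as follows. Independently for each router, choose the masks uniformly subject to having parity $p$. With $\pi_i=M_1\oplus\dots\oplus M_i$, set
$$Z_i^{\pi_i}=w_i,\qquad Z_i^{1-\pi_i}=0 .$$
Since $\pi_m=p$, the pair $Z_m$ is not random. Hence the target of every variable outside the routers is determined by the virtual state.

We allow three kinds of moves between virtual states.

1. Change a variable outside the routers to its target.
2. If $w_i\ne w_{i-1}$ in some router, change $w_i$ to $w_{i-1}$. Here $w_0$ is the value of the router's input.
3. If $w=0$ in some router, change its parity $p$.

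A move of the first kind is a flip for every choice of masks. So is a move of the second kind, because the target of $Z_i^{\pi_i}$ is $Z_{i-1}^{\pi_{i-1}}=w_{i-1}$, where $\pi_0=0$. Each such move increases $\mathbb E v$ by at least 1.

A move of the third kind leaves $\mathbb Ev$ unchanged. When $w=0$, all other variables are independent of the masks of that router. Every factor misses one of these masks, and any proper subset of them is uniformly distributed under either parity.

It remains to construct a sequence with at least $2^{LT}$ moves of the first two kinds. A *pulse* of a variable is a rise to 1 followed by a fall to 0. A pair *emits $s$ alternating pulses* if it starts at $(0,0)$ and its rails make $s$ non-overlapping pulses, taking turns.

Let the source start at 1 and fall once, and regard the start as its rise. We add the components in order, inserting the moves of each immediately after the changes of its input. Such insertions do not affect the legality of moves in earlier components.

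*Router.* Start with $w=0$ and $p=0$. After each rise of the input, raise $w_1,\dots,w_m$ in order. After each fall, lower them in order and then change $p$. In this way $s$ input pulses make $Z_m$ emit $s$ alternating pulses.

*Doubler.* Start with $Q=(0,0)$, and with $C$ showing the opposite of the rail on which $P$ first pulses. Whenever $P^b$ rises, $C$ shows $1-b$. Then perform the following moves:

> raise $Q^1$, lower $C^{1-b}$, lower $Q^1$, raise $C^b$, raise $Q^0$.

When $P^b$ falls, lower $Q^0$. Each move sets a variable to its current target. At the end $C$ shows $b$, as the next pulse requires. So $s$ alternating pulses of $P$ yield $2s$ alternating pulses of $Q$.

*Output.* The variable $O$ starts at 0 and follows every pulse of the last doubler.

Each stage thus multiplies the number of pulses by $2^L$, and the last output makes $2^{LT}$ pulses. Since $\mathbb Ev$ always lies between $\min v$ and $\max v$, the span of $v$ is at least $2^{LT}$. $\square$

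**Proof of Theorem 4.** For the upper bound, first consider
$$\sum_i2^{n-i}\,[X_i\text{ equals its target}].$$
This function has factors of size at most 5 and range below $2^n$, and it gains at least 1 on every flip. So $\log\mathrm{span}_k(N)\le n$.

Next, if $X$ is among the first $\lfloor k/5\rfloor$ variables of $\mathbf V_i$, then $|\mathrm{cl}(\mathbf A_X\cap\mathbf V_i)|\le k$. So the depth is $O(n/k)$. Since $h\ge n$, Lemma 1 gives $\log\mathrm{span}_k(N)=O((n/k)\log h)$.

For the lower bound, take
$$m=k+1,\qquad L=\Big\lfloor\frac{\log h}{12}\Big\rfloor,\qquad T=\Big\lfloor\frac{n-1}{3m+4L+1}\Big\rfloor .$$
For large $n$ we have $L\ge1$. Also $3m+4L+1\le 0.3n+n/3+4\le n-1$, so $T\ge1$.

By Lemma 2, the height of $B_n(m,L,T)$ is at most $2h^{3/4}h^{0.22}$, which is at most $h$ for large $n$. By Lemma 3,
$$\log\mathrm{span}_k\big(B_n(m,L,T)\big)\ge LT=\Omega\Big(\frac{nL}{k+L}\Big)=\Omega\Big(\min\Big\{n,\frac nk\log h\Big\}\Big).\qquad\square$$

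### A.3 FINITE DOMAINS

**Proof of Lemma 5.** Given an outcome in which each $Y$ has value $(b_Y,a_Y,t_Y)$, define recursively
$$\tau_Y=\begin{cases}a_Y&\text{if $Y$ is loud,}\\ a_Y+\sum_{U\in\mathbf U_Y}\tau_U&\text{if $Y$ is silent.}\end{cases}$$
A variable $Y$ can flip only when its parents are loud, and then $\tau_Y$ is its track. So the flip preserves $\tau_Y$, and therefore preserves $\tau_X$ for every $X$. It follows that
$$v^*=\sum_Y\varepsilon\Big(\sum_{U\in\mathbf U_Y}\tau_U\Big)\,t_Y\tag{2}$$
increases by the absolute change of $t_Y$. Hence $v^*$ is consistent.

Along an improving sequence the signs in (2) are constant, so each clock moves in only one direction. If $K=\{0,\dots,d\}$, each variable flips at most $d$ times. $\square$

The next lemma serves both the finite and the continuous case. For $K=[0,1]$, put $d=1$.

Given a function $v$, a variable $X$ and a label $a$, let $\Delta_X$ be the value of $v$ at $X=(0,a,d)$ minus its value at $X=(0,a,0)$. This is a function of the other variables.

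Let $s$ assign an element $s_Y\in\mathbb Z_q$ to each proper ancestor $Y$ of $X$. For $Y\in\mathbf A_X$, put $\sigma_Y=\sum_{U\in\mathbf U_Y}s_U$. A proper ancestor $Y$ with clock $t_Y$ has a *loud form* $(1,s_Y,t_Y)$ and a *silent form* $(0,s_Y-\sigma_Y,t_Y)$. If the parents of $Y$ are in loud form, both forms of $Y$ lie on track $s_Y$.

Finally, let $\chi=q-1$ if $\sigma_X=0$, and $\chi=-1$ otherwise. If $v$ is consistent and the parents of $X$ are in loud form, then $\Delta_X$ has sign $\varepsilon(\sigma_X)$, so
$$\chi\,\Delta_X\ge|\Delta_X|>0.\tag{3}$$

**Lemma 10** *Let $v$ be GA over $\mathcal H$, let $X\in\mathbf V_{i+1}$, and put $\mathbf W=(\mathbf A_X\cap\mathbf V_i)-\{X\}$. Fix the label $a$, the clocks of the proper ancestors of $X$, and the values outside $\mathbf A_X$. Put $\mathbf W$ in silent form and the other proper ancestors in loud form. If $s$ is uniformly random, then $\mathbb E[\chi\,\Delta_X]=0$.*

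**Proof.** Let $\xi_Y$ be the label of the proper ancestor $Y$. Thus $\xi_Y=s_Y-\sigma_Y$ for $Y\in\mathbf W$, and $\xi_Y=s_Y$ otherwise. The map $s\mapsto\xi$ is a triangular bijection, so the labels are independent and uniform.

Let $\mathbf C=\mathrm{cl}(\mathbf A_X\cap\mathbf V_i)$. Repeatedly substituting $s_Y=\xi_Y+\sigma_Y$ for $Y\in\mathbf W$ gives
$$\sigma_X=\sum_{Y\in\mathbf C-\{X\}}c_Y\,\xi_Y,$$
where $c_Y$ counts the directed paths from $Y$ to $X$ whose interior vertices lie in $\mathbf W$. Since $\mathbf V_i$ is closed under descendants, every $Y\in\mathbf C-\{X\}$ has such a path. Thus $1\le c_Y\le2^n<q$, and $c_Y$ is invertible modulo $q$.

A factor that does not contain $X$ contributes nothing to $\Delta_X$. A factor that contains $X$ misses some $Y\in\mathbf C-\{X\}$, because $\mathbf C$ is not covered. Its contribution does not depend on $\xi_Y$. With the other labels fixed, $\sigma_X$ runs through $\mathbb Z_q$ as $\xi_Y$ does, so $\chi$ averages to 0. $\square$

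**Proof of Lemma 6.** Let $v$ be consistent and GA over $\mathcal H$, scaled so that its smallest gain on a flip is 1. Let $R=\max v-\min v$. Below, a *random clock* is uniform on $\{1,\dots,d-1\}$ and independent of all other choices.

For each variable $X$, let $\omega(X)$ be the maximum of $\mathbb E|\Delta_X|$ when the proper ancestors of $X$ are loud and have random clocks. The maximum is over the label $a$, the labels of the proper ancestors, and the values outside $\mathbf A_X$. The two outcomes compared by $\Delta_X$ are joined by $d$ flips, so
$$d\le\omega(X)\le R .$$
Put $\mu_i=\max_{X\in\mathbf V_i}\omega(X)$. It suffices to prove, for $i<e$, that
$$\mu_{i+1}\le\frac{4nq^{\,n+1}}{d-1}\,\mu_i ,\tag{4}$$
because $\mu_e\ge d$ and $\mu_1\le R$.

Take $X\in\mathbf V_{i+1}$. Fix the label $a$ and the values outside $\mathbf A_X$ that attain $\omega(X)$. Choose $s$ uniformly, and give the proper ancestors random clocks.

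List the set $\mathbf W$ of Lemma 10 in topological order as $Y_1,\dots,Y_m$. For $0\le j\le m$, let $D_j$ be the value of $\Delta_X$ when $Y_{j+1},\dots,Y_m$ are in silent form and all other proper ancestors are in loud form. The maximizing labels occur with probability at least $q^{-n}$. So (3) and Lemma 10 give
$$\mathbb E[\chi D_m]\ge q^{-n}\omega(X),\qquad \mathbb E[\chi D_0]=0.\tag{5}$$

We now compare $D_j$ with $D_{j-1}$. They differ only in the form of $Y=Y_j$, and in both of them all proper ancestors of $Y$ are in loud form. Fix $s$, all clocks except $t_Y$, and one of the two values of $X$. Let $f(t)$ and $g(t)$ be the values of $v$ with $Y$ in silent and loud form, respectively, at clock $t$.

The two forms share a track. Hence $f$ is monotone, and both $f(t)$ and $g(t)$ lie between $f(t-1)$ and $f(t+1)$. Therefore
$$\sum_{t=1}^{d-1}|g(t)-f(t)|\le\sum_{t=1}^{d-1}|f(t+1)-f(t-1)|\le2\,|f(d)-f(0)|.$$

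The difference $f(d)-f(0)$ is $\Delta_Y$ for the label $s_Y-\sigma_Y$. Average its absolute value over the clocks of the proper ancestors of $Y$. All labels and all values outside $\mathbf A_Y$ stay fixed, so this average is at most $\omega(Y)\le\mu_i$. Averaging over the remaining choices, and adding the contributions of the two values of $X$, we obtain
$$\mathbb E|D_j-D_{j-1}|\le\frac{4\mu_i}{d-1}.$$

Since $|\chi|\le q$ and $m\le n$, (5) now gives $q^{-n}\omega(X)\le 4nq\mu_i/(d-1)$. This proves (4). $\square$

### A.4 INFINITE DOMAINS

**Proof of Theorem 9(a).** Let $v$ be consistent, and fix an outcome $o^*$. Let $v_X(o)$ be the value of $v$ at the outcome that agrees with $o$ on $\mathbf A_X$ and with $o^*$ elsewhere.

A flip of a variable in $\mathbf A_X$ strictly increases $v_X$, because the parents of that variable are also in $\mathbf A_X$. Any other flip leaves $v_X$ unchanged. Hence $\sum_Xv_X$ is consistent and GA over $\mathcal H$. Its terms inherit continuity or smoothness from $v$. $\square$

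**Proof of Theorem 9(b).** Give each variable the domain $\{1,2,\dots\}\cup\{\infty\}$, and regard $\infty$ as even. A variable prefers larger values if an even number of its parents are odd, and smaller values otherwise.

Order two outcomes by the first variable on which they differ, using the preference selected by their common parent values. This is a strict total order $<$ in which every flip moves upward. Enumerate the outcomes as $o_1,o_2,\dots$. Then $o\mapsto\sum_{j:\,o_j<o}2^{-j}$ is a consistent value function.

Now let $v$ be any consistent function. With the other variables fixed, $v$ is monotone in $Y$ and lies between its values at $Y=1$ and $Y=\infty$. So it has a finite limit $v^Y$ as $Y$ increases through the integers. This limit is a function of the other variables.

We claim that $v^Y$ does not depend on any proper descendant $Z$ of $Y$. We argue by induction in topological order, considering the difference of $v$ at two fixed values of $Z$.

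- If $Y$ is a parent of $Z$, this difference alternates in sign as $Y$ increases. So its limit is 0.
- Otherwise, its sign does not depend on $Y$, and some parent $U$ of $Z$ is a proper descendant of $Y$. Changing the parity of $U$ reverses the sign, but by induction it does not change the limit. So the limit is again 0.

Suppose that $v$ is GA over $\mathcal H$ and that $\mathbf A_X$ is not covered. Let $Y_1,\dots,Y_m$ be the proper ancestors of $X$, and fix the values outside $\mathbf A_X$. Let $g(y_1,\dots,y_m)$ be the value of $v$ at $X=2$ minus its value at $X=1$. By consistency, $g$ is never 0. By the claim, $g$ tends to 0 when any one argument increases through the integers.

Every factor containing $X$ misses some $Y_i$. So $g$ is a sum of functions, each of which omits an argument. Consequently
$$\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\,g(y^I)=0,$$
where $y^I$ has $y_i$ in each position $i\in I$ and 1 in all other positions. Let $y_1\to\infty$, then $y_2\to\infty$, and so on. All terms with $I\ne\emptyset$ vanish, leaving $g(1,\dots,1)=0$. This is a contradiction. $\square$

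**Proof of Theorem 9(c).** *The net.* The domain of a variable in $N(G,[0,1])$ consists of $2q$ copies of $[0,1]$, one for each choice of $(b,a)$. Identify them with the intervals $[2j,2j+1]$, for $0\le j<2q$, inside $J=[0,4q-1]$. Declare the remaining points of $J$ silent and incomparable to every other value. This defines a net with all domains equal to $J$.

*A smooth value function.* Choose smooth nonnegative functions $\psi_j$ on $J$ that sum to 1, with $\psi_j=1$ on $[2j,2j+1]$. Given a point of $J^n$, round each coordinate $x$ independently: with probability $\psi_j(x)$, give it the pair $(b,a)$ of index $j$ and the clock $x-2j$. Formula (2) makes sense for arbitrary real clocks, and its expectation under this rounding is a $C^\infty$ function on $J^n$.

In a flip, the flipped variable and its parents are rounded deterministically. By the proof of Lemma 5, (2) then strictly increases for every rounding of the other variables. So this smooth function is consistent.

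*No decomposition.* By restriction, it suffices to rule out a function $v$ that is consistent with $N(G,[0,1])$ and GA over $\mathcal H$.

We use the standard fact that a real function $F$ on an open cube is continuous almost everywhere if it is monotone in each coordinate, in a fixed direction. To see this, reflect coordinates so that $F$ is nondecreasing. If $F$ is discontinuous at $t$, then $\lambda\mapsto F(t+\lambda(1,\dots,1))$ is discontinuous at 0. So the Borel set of discontinuities meets each diagonal line in a countable set, and is null by Fubini's theorem.

Choose $X$ with $\mathbf A_X$ not covered, so that $X\in\mathbf V_2$. List its proper ancestors topologically as $Y_1,\dots,Y_m$. Fix a label $a$ and the values outside $\mathbf A_X$.

A *setting* consists of a vector $s$ and one of the two values $(0,a,0)$, $(0,a,1)$ of $X$. There are finitely many settings. For each of them, let $F_j(t_1,\dots,t_m)$ be the value of $v$ with $Y_1,\dots,Y_j$ in loud form and $Y_{j+1},\dots,Y_m$ in silent form, at the given clocks.

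Fix $j\ge1$ and any $t_{j+1},\dots,t_m$. In $F_{j-1}$, the parents of $Y_1,\dots,Y_j$ are all loud. So $F_{j-1}$ is monotone in each of $t_1,\dots,t_j$, in directions determined by $s$. It is therefore continuous almost everywhere as a function of these $j$ clocks.

The two forms of $Y_j$ share a track. Hence, for small $\delta>0$, the value of $F_j$ lies between the values of $F_{j-1}$ at $t_j-\delta$ and $t_j+\delta$. Letting $\delta\to0$, we conclude that for every choice of $t_{j+1},\dots,t_m$,
$$F_j=F_{j-1}\quad\text{for almost all }(t_1,\dots,t_j)\in(0,1)^j.\tag{6}$$

We now choose $t_m,t_{m-1},\dots,t_1$ in turn. Suppose that $t_{j+1},\dots,t_m$ have been chosen so that, in all settings, $F_m=F_j$ for almost all $(t_1,\dots,t_j)$. This is trivially true for $j=m$. By (6), $F_m=F_{j-1}$ in all settings outside a null subset of $(0,1)^j$. By Fubini's theorem, we can fix $t_j$ so that this equality holds for almost all $(t_1,\dots,t_{j-1})$. For $j=1$, we simply choose $t_1$ outside the null set.

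We end with clocks at which $F_m=F_0$ in every setting. At these clocks, for every $s$, the difference $\Delta_X$ is the same whether the proper ancestors are all in loud form or all in silent form. In the first case, (3) gives $\mathbb E[\chi\Delta_X]>0$. In the second, Lemma 10 with $i=1$ gives $\mathbb E[\chi\Delta_X]=0$. This is a contradiction. $\square$
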